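# The Exact Worth of Positive Unlabeled Data under Prior Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much labeled data can be replaced by samples that mix the classes in different proportions, such as a positive sample, an unlabeled source sample and a prior shifted target sample. For any two designs of this kind we give a necessary and sufficient condition for every statistic of one to have a counterpart in the other with the same mean and no larger variance. The condition is an inequality between two small matrices, and it is equivalent to the ordering of minimax quadratic risks in all models at once. For shifted positive unlabeled data it gives a closed formula for the number of negative labels the data are worth. We then prove that the worst-case cost of replacing $r$ observations of one design by another is of order $r$, of order $r^2$, or infinite. The same exponents hold, up to an arbitrarily small increase, for estimation to within a constant factor in any separable metric space. Finally, even when the target prior is unknown, any procedure that tolerates a little label noise can be run with a number of labeled positives that does not depend on its own sample size.

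## 1 INTRODUCTION

In Positive Unlabeled (PU) learning one observes confirmed positives and an unlabeled sample, but no confirmed negatives (Elkan and Noto, 2008; Bekker and Davis, 2020). A disease registry together with a population survey is a standard instance. Often there is also a second unlabeled sample, from a period or region with a different prevalence. Mielniczuk, Rejchel and Teisseyre (2025) studied this three-sample setting and proposed TCPU, a kernel estimator of the shifted class prior.

They start from the fact that methods built for fully labeled data cannot be run here. They repair one such method by writing the embedding of the negative class as a linear combination of observable embeddings. Much of the literature on weak supervision takes this step for one risk or one estimator at a time.

A more basic question remains: how much labeled data are the three samples worth, if the model and the quantity of interest are not specified in advance? Niu et al. (2016) and van Rooyen and Williamson (2015) raised versions of it and compared risk bounds. The classical order of Blackwell (1953) does not answer it, because negative observations cannot in general be simulated from PU data (Section 5.3).

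We show that the *mean and variance* of any statistic can be matched even though its input cannot be simulated. The results are as follows.

- **An exact comparison.** One design matches another for all statistics and all models if and only if a matrix inequality holds (Theorem 1). For shifted PU data this gives an explicit exchange rate (Corollary 1).
- **Three possible costs.** Without assumptions on the classes, replacing $r$ observations costs $\Theta(r)$, costs $\Theta(r^2)$, or is impossible. Linear algebra decides which case occurs (Theorem 2).
- **Arbitrary metrics.** The same costs, multiplied by about $r^{1/k}$, suffice for estimation in any separable metric space, with a factor $2k+1$ in the error (Theorem 3).
- **Unknown priors.** For procedures that tolerate label noise of rate $\epsilon$, a labeled positive can be replaced by order $1/(\epsilon(\pi'-\pi)^2)$ unlabeled observations, and this is sharp. Here $\pi$ and $\pi'$ are the source and target priors. Real positives are needed only to run TCPU (Theorem 4).

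Theorems 1–3 allow any number of classes, so they cover noisy, partial and complementary labels as well.

## 2 SAMPLING DESIGNS UNDER LABEL SHIFT

Let $\mathbf P=(P_1,\dots,P_q)$ be the class-conditional distributions on a measurable space $\mathcal X$. Under label shift every sample comes from a mixture of them. Put $\mu=\sum_yP_y$ and $p(x)=(dP_y/d\mu(x))_{y\le q}$. The vector $p(x)$ lies in the probability simplex $\Sigma$.

Let $C\subseteq\Sigma$ be closed and convex. We assume that its interior $C^\circ$, taken in the affine hull of $\Sigma$, contains $p_0=(1/q,\dots,1/q)$. Write $\mathbf P\in\mathcal P(C)$ if $p(x)\in C$ almost everywhere. The choice $C=\Sigma$ imposes no assumption. For two classes, $C=\{p_+\le Lp_-\}$ means $dP_+/dP_-\le L$.

A **design** is a nonnegative matrix $A$ with $q$ columns and nonzero rows $a_j$, whose entries sum to at most one. To generate one observation, draw $(j,y)$ with probability $a_{jy}$, draw $x\sim P_y$, and reveal $(j,x)$. With the remaining probability the observation is a blank $\varnothing$. Thus $(j,x)$ has density $\langle a_j,p(x)\rangle$. We call $j$ the tag, and call the design **full** if its entries sum to one.

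Write $|a|$ for the sum of the entries of $a$. Among $N$ independent observations, those with tag $j$ form a sample with class priors $a_j/|a_j|$ and expected size $N|a_j|$. Shifted PU data and fully labeled data are the designs

$$
A=\frac1N\begin{pmatrix}m&0\\ n\pi&n(1-\pi)\\ n'\pi'&n'(1-\pi')\end{pmatrix},\qquad 
B=\frac1N\begin{pmatrix}r_+&0\\0&r_-\end{pmatrix}.\tag{1}
$$

The three samples of $A$ come from $P_+$, from $P=\pi P_++(1-\pi)P_-$, and from $P'=\pi'P_++(1-\pi')P_-$.

Until Section 3.3 the designs are known and the sample sizes are multinomial, as above. For large samples, discarding surplus observations passes between multinomial and fixed sizes. This costs a factor $1+o(1)$ in size and an event of vanishing probability.

For a vector $p$ with positive entries, define the $q\times q$ **information matrix**

$$
I_A(p)=\sum_j\frac{a_ja_j^\top}{\langle a_j,p\rangle}.
$$

We write $\succeq$ for the positive semidefinite order, $\mathbb E_A$ for expectation under design $A$, and $\mathcal H$ for a separable Hilbert space. Constants $c$ depend only on $A$, $B$ and $C$, and may change from line to line.

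## 3 REPLACING LABELS BY SHIFTED DATA

### 3.1 The counterpart of a statistic

The central condition is

$$
I_A(p)\succeq I_B(p)\quad\text{for all }p\in C^\circ.\tag{2}
$$

We first treat a single feature value.

**Lemma 1.** *Assume (2). There is a Borel map $g\mapsto f=\Gamma(g)$ with $\|\Gamma(g)\|\le c\|g\|$ such that, for all $g$ and all $p\in C$,*

$$
\sum_j\langle a_j,p\rangle f_j=\sum_i\langle b_i,p\rangle g_i,\qquad 
\sum_j\langle a_j,p\rangle f_j^2\le\sum_i\langle b_i,p\rangle g_i^2.\tag{3}
$$

*Proof.* Fix $g$ and put $z=B^\top g$. Denote the two sides of the inequality in (3) by $F(f,p)$ and $G(p)$. For $p\in C^\circ$ and $h\in\mathbb R^q$, the Cauchy–Schwarz inequality gives

$$
\langle z,h\rangle^2\le G(p)\,h^\top I_B(p)h\le G(p)\,h^\top I_A(p)h .
$$

Hence $z$ is orthogonal to the kernel of $I_A(p)$, so $z=I_A(p)h$ for some $h$. The vector $f_j=\langle a_j,h\rangle/\langle a_j,p\rangle$ satisfies $A^\top f=z$ and $F(f,p)=h^\top I_A(p)h=\langle z,h\rangle$. The display then gives $F(f,p)\le G(p)$.

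It remains to remove the dependence of $f$ on $p$. For $s\in(0,1]$, the set $C_s=(1-s)C+sp_0$ is a compact convex subset of $C^\circ$. The function $F-G$ is continuous, convex in $f$ and linear in $p$. The minimax theorem (Sion, 1958) yields

$$
\inf_{f:\,A^\top f=z}\ \max_{p\in C_s}(F-G)=\max_{p\in C_s}\ \inf_{f:\,A^\top f=z}(F-G)\le0 .
$$

The infimum on the left is attained, because $p_0\in C_s$ and $F(\cdot,p_0)$ is positive definite. So the vectors $f$ satisfying (3) on $C_s$ form a nonempty compact set. These sets decrease as $s\downarrow0$, and any point of their intersection satisfies (3) on $C$.

Taking $p=p_0$ gives $\|f\|\le c\|g\|$. The set of solutions has a closed graph as a function of $g$, so it admits a Borel selection. ∎

Let $T$ be a real statistic of $N$ observations from $B$. If $B$ is full, define $T$ arbitrarily on inputs containing blanks. We convert its arguments one at a time, starting from $T_0=T$. At step $l$, hold all other arguments fixed, put $t=T_{l-1}(\varnothing)$ and $g_i(x)=T_{l-1}(i,x)-t$, and define

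$$
T_l(\varnothing)=t,\qquad T_l(j,x)=t+\Gamma(g(x))_j .
$$

The **counterpart** of $T$ is $T^*=T_N$, a statistic of $N$ observations from $A$. For $\mathcal H$-valued $T$ we do this in each coordinate of an orthonormal basis. The bound on $\|\Gamma(g)\|$ keeps the result in $\mathcal H$.

**Lemma 2.** *Let $\Gamma$ be any map with the properties in Lemma 1. For every $\mathbf P\in\mathcal P(C)$ with $\mathbb E_B\|T\|^2<\infty$,*

$$
\mathbb E_AT^*=\mathbb E_BT,\qquad \mathbb E_A\|T^*\|^2\le\mathbb E_B\|T\|^2.\tag{4}
$$

*Proof.* It suffices to treat real $T$. Evaluate $T_l$ on $l$ observations from $A$ followed by $N-l$ observations from $B$. Condition on all observations except the $l$-th. They have the same joint law for $T_{l-1}$ and for $T_l$.

Integrate (3), with $p=p(x)$ and $g=g(x)$, against $\mu$. This shows that $T_l-t$ has the same conditional mean as $T_{l-1}-t$ and no larger conditional second moment. The same is therefore true of $T_l$ and $T_{l-1}$. Take expectations and use induction on $l$. ∎

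**Remark 1.** Let $T$ be the empirical kernel embedding $\Phi(\hat P_-)$ and omit the target sample. Then $T^*=(\Phi(\hat P)-\pi\Phi(\hat P_+))/(1-\pi)$, with sums normalized by expected sample sizes. This is the substitution behind TCPU. With three samples, unbiasedness no longer determines $\Gamma$, and the best choice depends on the unknown $p(x)$. Lemma 1 shows that one choice meets the variance bound for all $p$ simultaneously.

### 3.2 Exact exchange rates and non-asymptotic sample costs

All remaining proofs are in the supplement.

**Theorem 1.** *For any designs $A,B$ and any $N\ge1$, the following are equivalent.*

*(i) Condition (2) holds.*

*(ii) On every feature space, every $\mathcal H$-valued statistic $T$ of $N$ observations from $B$ has a counterpart $T^*$, computed from $N$ observations from $A$, that satisfies (4) for all $\mathbf P\in\mathcal P(C)$ with $\mathbb E_B\|T\|^2<\infty$.*

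*(iii) For every feature space, every model $\mathcal M\subseteq\mathcal P(C)$ and every parameter $\psi:\mathcal M\to\mathcal H$, the minimax risks with $N$ observations satisfy*

$$
\inf_{\hat\psi}\sup_{\mathbf P\in\mathcal M}\mathbb E_A\|\hat\psi-\psi(\mathbf P)\|^2\le\inf_{\hat\psi}\sup_{\mathbf P\in\mathcal M}\mathbb E_B\|\hat\psi-\psi(\mathbf P)\|^2 .
$$

There is no remainder term, no dimension and no regularity assumption on $T$. The counterpart does not depend on the model, so it inherits any adaptivity of $T$.

**Corollary 1.** *In (1), let $\pi,\pi'\in(0,1)$, $n>0$ and $r_+\le m$. Let $C$ express the bound $dP_+/dP_-\le L$, where $L>1$. Put*

$$
w_0=\frac{m-r_+}{L},\qquad w=\frac{n}{1-\pi+\pi L},\qquad w'=\frac{n'}{1-\pi'+\pi'L}.
$$

*The statements of Theorem 1 hold if and only if*

$$
r_-\le\frac{w_0w(1-\pi)^2+w_0w'(1-\pi')^2+ww'(\pi'-\pi)^2}{w_0+w\pi^2+w'\pi'^2}.\tag{5}
$$

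The last term of the numerator is the contribution of the shift. If $\pi'=\pi$, the right-hand side never exceeds $w_0(1-\pi)^2/\pi^2$, however much unlabeled data there is. If $\pi'\ne\pi$, it grows without bound as $n$ and $n'$ grow.

We now drop all assumptions on the classes. A testing problem consists of a feature space and two sets of tuples $\mathbf P$. Let $N_A$ be the least number of observations from $A$ with which both error probabilities can be kept at most $1/3$. Define

$$
\mathrm{Cost}(r)=\sup\{N_A:\ \text{testing problems with }N_B\le r\}.
$$

Two conditions determine this cost.

- **(S1)** Each row of $B$ lies in the linear span of the rows of $A$.
- **(S2)** Each row $b$ of $B$ lies in the linear span of those rows of $A$ whose support is contained in the support of $b$.

**Theorem 2.** *Let $A$ and $B$ be full designs. For large $r$,*

$$
\mathrm{Cost}(r)=\begin{cases}\Theta(r)&\text{if (S2) holds},\\ \Theta(r^2)&\text{if (S1) holds and (S2) fails},\\ \infty&\text{if (S1) fails}.\end{cases}
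$$

We next turn to estimation, including losses such as the supremum norm that are not Hilbertian. Assume (S1). Put $\gamma=1$ if $I_A\succeq\rho I_B$ on $C^\circ$ for some $\rho>0$, and $\gamma=2$ otherwise. By Lemma 3 in the supplement, $\gamma=1$ under (S2), and also when $C$ avoids the boundary of $\Sigma$.

**Theorem 3.** *Let $A,B$ be full designs satisfying (S1), and let $T$ be a statistic of $r$ observations from $B$.*

*(i) Suppose $T$ takes values in the unit ball of $\mathcal H$, and let $\delta\in(0,1)$. There is an estimator $\hat\psi$, using at most $c(r/\delta)^\gamma$ observations from $A$, such that for all $\mathbf P\in\mathcal P(C)$ and $\|\psi\|\le1$,*

$$
\mathbb E_A\|\hat\psi-\psi\|^2\le\mathbb E_B\|T-\psi\|^2+4\delta .
$$

*(ii) Suppose $T$ takes values in a separable metric space $(\mathcal S,d)$. Let $\eta>0$ and let $k\ge1$ be an integer. There is an estimator $\hat\psi$, using at most*

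$$
c\,r^{\gamma+1/k}\,\big(k\log(2k)+\log r\big)
$$

*observations from $A$, such that for all $\mathbf P\in\mathcal P(C)$ and $\psi\in\mathcal S$,*

$$
\Pr\nolimits_B\big(d(T,\psi)\le\eta\big)\ge\tfrac34\quad\Longrightarrow\quad\Pr\nolimits_A\big(d(\hat\psi,\psi)\le(2k+1)\eta\big)\ge0.95 .
$$

Part (ii) involves no entropy or dimension of $\mathcal S$. Testing is a special case of it, so for $C=\Sigma$ Theorem 2 shows that $\gamma$ cannot be lowered. Some loss in the error is also unavoidable (Section 5.3).

### 3.3 Unknown class priors

Return to two classes, now with fixed sample sizes $m,n,n'$ and unknown $\pi'$. Let $K$ be a universal kernel with $K(x,x)\le M$, mean embedding $\Phi$ and norm $\|\cdot\|_K$. Assume known bounds

$$
\frac1{1-\pi}\le\Lambda,\qquad|\pi'-\pi|\ge\Delta>0,\qquad\|\Phi(P_+)-\Phi(P_-)\|_K\ge D>0 .
$$

Let $T$ take values in the unit ball of $\mathcal H$ and use $r$ observations from $P_+$ and $r$ from $Q$. We allow two cases.

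- $Q=P$, so $T$ is a PU procedure. Neither prior has to be known.
- $Q=P_-$, so $T$ is fully supervised. We then assume that $\pi$ is known.

Suppose each input of $T$ is independently replaced, with probability $s$, by a draw from $P$. Let $R_\epsilon(T,\psi)$ be the supremum of the resulting $\mathbb E\|T-\psi\|^2$ over $0\le s\le\epsilon$.

**Theorem 4.** *(i) Let $\epsilon\in(0,1/2]$ and $\delta\in(0,0.05]$, and put*

$$
m_0=\Big\lceil\frac{4096\,M\Lambda^2\log(1/\delta)}{(\epsilon\Delta D)^2}\Big\rceil,\qquad 
n_0=\Big\lceil\frac{120\,\Lambda^3\,(r+4\log(1/\delta))}{\epsilon\Delta^2}\Big\rceil .
$$

*If $m\ge m_0$ and $n,n'\ge m_0+n_0$, there is an estimator $\hat\psi$ such that, for all distributions and priors obeying the bounds above and all $\|\psi\|\le1$,*

$$
\mathbb E\|\hat\psi-\psi\|^2\le R_\epsilon(T,\psi)+20\delta .
$$

*(ii) Let $0<\epsilon\le1/8$, $r\ge400/\epsilon$ and $0\le\Delta\le1/4$, and let $\pi=1/2$ and $\pi'=1/2+\Delta$ be known. There are two hypotheses, indexed by $\psi\in\{0,1\}$, and a test $T$ with $R_\epsilon(T,\psi)\le0.01$ under both, with the following property. Whatever $n$ is, every test based on the three samples with error probabilities at most $1/3$ needs*

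$$
m+\epsilon\Delta^2n'\ge c_0r,
$$

*where $c_0>0$ is an absolute constant.*

The number $m_0$ does not depend on $r$. Under prior shift, the whole sample complexity of a noise-tolerant task can therefore be paid in unlabeled data. Part (ii) shows that the exchange rate $\epsilon\Delta^2$ is sharp, and that without shift order $r$ positives can be necessary.

Tolerance is a mild requirement. If the model is closed under this contamination and the parameter is Lipschitz in total variation, then $R_\epsilon$ is at most twice the worst-case risk of $T$ plus $O(\epsilon^2)$.

## 4 RELATED WORK

### 4.1 Corrected risks and comparisons of supervision

Linear corrections of empirical averages underlie learning from statistical queries (Kearns, 1998; Denis, 1998), from noisy labels (Natarajan et al., 2013) and from two unlabeled samples (Scott et al., 2013; Lu et al., 2019). Chiang and Sugiyama (2023) unify many such corrections. They apply to procedures that see the data through averages, whereas Theorem 1 applies to every statistic.

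Niu et al. (2016) compare PU and supervised learning through upper bounds for empirical risk minimizers. The closest work in aim is van Rooyen and Williamson (2015), who rank corrupted data sets using upper bounds for corrected risk minimization and lower bounds from Le Cam's method. Neither paper gives a necessary and sufficient condition valid for all models.

The idea that unlabeled data can reveal the components, while a few labels name them, goes back to Castelli and Cover (1996). Theorem 4 establishes it for arbitrary noise-tolerant procedures under prior shift.

### 4.2 Comparison of channels and list reduction

Condition (2) is a version, restricted to $C$, of the *less noisy* order of Körner and Marton (1977). Its matrix form is due to Makur and Polyanskiy (2018). That this order is preserved under products is known (Sutter and Renes, 2014; Polyanskiy and Wu, 2017), and Lemma 2 borrows the device of replacing one coordinate at a time. Those results compare divergences between given mixtures. Lemma 1 produces a single estimator that works for all distributions at once. For linear normal experiments, comparison through information matrices is classical (Hansen and Torgersen, 1974).

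The proof of Theorem 3(ii) begins by enumerating subsamples, as Ben-David et al. (2023) do for robust density estimation. In total variation a good candidate can then be selected directly, but a general metric has no such selection rule. Our reduction of the list is modeled on the dense-or-sparse dichotomy of Indyk (2001) for nearest neighbors in $\ell_\infty$.

## 5 EXAMPLES

### 5.1 Exchange rates and costs

Take $\pi=0.2$, $\pi'=0.8$, $L=5$, $n=n'=1000$ and $r_+=m$. By (5), the two unlabeled samples replace 272 negative labels in every problem with quadratic loss, and fail to replace 273 in some problem. With $\pi'=\pi$ the right-hand side of (5) is zero.

Without a bound on the likelihood ratio, Theorem 2 gives the following costs. All priors and flip rates lie strictly between 0 and 1.

| Available design $A$ | Design $B$ to be replaced | Cost |
|---|---|---|
| PU data, with or without shift | clean labels | $r^2$ |
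| PU data | PU data with other priors | $r$ |
| Two unlabeled samples, $\pi\ne\pi'$ | noisy binary labels | $r$ |
| Two unlabeled samples, $\pi\ne\pi'$ | PU data | $r^2$ |
| Uniform complementary labels, $q\ge3$ | clean labels | $r^2$ |
| One labeled class and one unlabeled sample, $q\ge3$ | clean labels | $\infty$ |

### 5.2 Classification on the target population

Assume (2), and let $T(x)\in\{0,1\}$ be the prediction at $x$ of a classifier trained on $B$. Put $u=T^*(x)$ and predict 1 with probability $u^2/(u^2+(1-u)^2)$. The denominator is at least $1/2$. So for each $b\in\{0,1\}$, the new prediction differs from $b$ with probability at most

$$
2\,\mathbb E_A(u-b)^2\le2\Pr\nolimits_B(T(x)\ne b).
$$

Take $b$ to be the Bayes label and integrate over $x$. The expected excess risk at most doubles, for every target prior.

### 5.3 Samples cannot be simulated

Let $\theta$ be a $v$-element subset of $\mathcal X=\{1,\dots,2v\}$. Let $P_-$ be uniform on $\theta$, let $P_+$ be uniform on its complement, and take $\pi=\pi'=1/2$. Draw $\theta$ uniformly. Given $N<v$ PU observations, any point belongs to $\theta$ with probability at most $v/(2v-N)$, which tends to $1/2$ as $v\to\infty$. So no sample size independent of the model lets one generate even a single negative.

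Now let $\mathcal S$ consist of all points $x$ and all sets $\theta$. Put $d(x,\theta)=1$ if $x\in\theta$, and give all other distinct pairs distance 2. One negative observation estimates $\theta$ with error 1. A PU estimator has error below 2 with probability at most $v/(2v-N)$. Hence the factor in Theorem 3(ii) cannot be brought below 2.

## 6 CONCLUSIONS AND FUTURE WORK

We determined exactly when one collection of class mixtures is as good as another for all problems with quadratic loss. We classified the possible costs of conversion, extended them to arbitrary metrics, and showed that prior shift can stand in for labels even when its size is unknown.

The results concern sample size, not running time. A counterpart may call $T$ exponentially many times, and a general polynomial-time conversion would turn Gaussian elimination into an algorithm for learning parities with noise. We also do not know whether the factor $r^{1/k}$ in Theorem 3(ii) can be removed while the error factor stays constant.

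---

# Supplementary Materials

## A Proofs

We use two standard facts.

- **(F1)** If $N\rho\ge2r$, then $\Pr(\mathrm{Bin}(N,\rho)<r)\le\min\{4/(N\rho),\,e^{-N\rho/8}\}$. This follows from the Chebyshev and Chernoff inequalities.
- **(F2)** A test between two product laws with both errors at most $1/3$ requires the $\chi^2$-divergences of the factors to sum to at least $2/9$. This follows from Pinsker's inequality and $\mathrm{KL}\le\chi^2$.

### A.1 Proof of Theorem 1 and Corollary 1

Lemmas 1 and 2 show that (i) implies (ii). By (4), $\mathbb E_A\|T^*-\psi\|^2\le\mathbb E_B\|T-\psi\|^2$ for every $\psi$, so (ii) implies (iii).

Suppose (i) fails, so that $h^\top I_A(p)h<h^\top I_B(p)h$ for some $p\in C^\circ$ and some $h$. On $\mathcal X=\{0,1\}$ put

$$
P^u_y(\{1\})=s(p_y+uh_y).
$$

For small $s>0$ and small $|u|$ we have $\mathbf P^u\in\mathcal P(C)$, because the normalized density vector is near $p$ at $x=1$ and near $p_0$ at $x=0$. The Fisher information about $u$ at $0$ in one observation from $A$ is

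$$
i_A=s\,h^\top I_A(p)h+s^2\,h^\top I_A(\mathbf 1-sp)h ,
$$

and likewise for $B$. Fix $s$ so small that $i_A<i_B$.

Consider the model $u\in\{-t,t\}$ with parameter $\mathrm{sign}(u)$. For either design, let $Q_u$ be the law of $N$ observations and $i$ the information of one observation. The sample space is finite and $Q_u$ is polynomial in $u$. Under the uniform prior, the Bayes risk is

$$
1-\sum\frac{(Q_t-Q_{-t})^2}{2(Q_t+Q_{-t})}=1-Nit^2+o(t^2).
$$

Let $S$ be the score at $u=0$. The estimator $tS$ has risk $1-2Nit^2+Nit^2+o(t^2)$ at both points. So the minimax risk is $1-Nit^2+o(t^2)$. For small $t$ it is strictly larger under $A$, and (iii) fails. This proves the theorem.

For the corollary, the information matrices are homogeneous in $p$, so we may take $p=(\ell,1)$ with $0<\ell<L$. Put $v_t=(t,1-t)^\top$. Then

$$
N(I_A-I_B)=W(\ell)-\mathrm{diag}(0,r_-),\qquad W(\ell)=w_0v_1v_1^\top+wv_\pi v_\pi^\top+w'v_{\pi'}v_{\pi'}^\top,
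$$

where the weights are computed with $\ell$ in place of $L$. They are nonincreasing and continuous in $\ell$. So (2) is equivalent to $W\succeq\mathrm{diag}(0,r_-)$ for $W=W(L)$. Since $W_{11}>0$, this means $r_-\le\det W/W_{11}$. The Cauchy–Binet formula and $\det(v_t,v_{t'})=t-t'$ give (5). ∎

### A.2 Proof of Theorem 2

**Upper bounds.** Take $C=\Sigma$ and suppose $N_B\le r$. A majority vote gives a test $T$ with $O(r)$ observations and errors at most $1/24$. Apply Lemma 3 (given below) with $\delta=1/24$, and let $T^*$ be the counterpart of $T(\tilde Z)$.

If $\psi\in\{0,1\}$ indexes the true hypothesis, then $\mathbb E_A(T^*-\psi)^2\le1/12$. Thresholding $T^*$ at $1/2$ errs with probability at most $1/3$. This uses $O(r)$ observations under (S2) and $O(r^2)$ under (S1).

All lower bounds use $\mathcal X=\{0,1\}$.

**Linear lower bound.** Let all classes be Bernoulli with the same parameter $1/2\pm r^{-1/2}$. Chebyshev's inequality gives $N_B\le r$. One observation from $A$ has $\chi^2$-divergence $O(1/r)$, so $N_A\ge cr$ by (F2).

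**Quadratic lower bound.** Let the row $b=b_i$ violate (S2), and let $S$ be its support. Choose $h$ supported in $S$, orthogonal to all rows of $A$ supported in $S$, with $\|h\|_\infty\le1$ and $\langle b,h\rangle>0$. Put $s=6/(r\langle b,h\rangle^2)$, which is at most $1/2$ for large $r$, and

$$
P_y^\pm(\{1\})=s(1\pm h_y)\ \ (y\in S),\qquad P^\pm_y(\{1\})=\tfrac12\ \ (y\notin S).
$$

Among $r$ observations from $B$, the count of the outcome $(i,1)$ has mean $rs(|b|\pm\langle b,h\rangle)$ and variance at most $2rs$. Comparing it with $rs|b|$ errs with probability at most $2/(rs\langle b,h\rangle^2)=1/3$. Hence $N_B\le r$.

Under $A$, a row supported in $S$ gives the same outcome probabilities under both hypotheses. For any other row $a_j$, each of the outcomes $(j,0)$ and $(j,1)$ has probability at least $\frac12\sum_{y\notin S}a_{jy}>0$, and that probability changes by at most $2s$. One observation therefore has $\chi^2$-divergence $O(r^{-2})$, and (F2) gives $N_A\ge cr^2$.

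**Impossibility.** If (S1) fails, choose $h$ with $Ah=0$, $Bh\ne0$ and $\|h\|_\infty\le1$. Put $P_y^\pm(\{1\})=(1\pm h_y)/2$. The two laws differ under $B$ and coincide under $A$. ∎

### A.3 Proof of Theorem 3

For (i), take the counterpart of $T(\tilde Z)$, with $\tilde Z$ from Lemma 3. The loss is at most 4, so passing from $Z$ to $\tilde Z$ adds at most $4\delta$ to the risk.

For (ii), fix $\mathbf P$ and $\psi$ satisfying the premise. The estimator builds nonempty lists $U_1,\dots,U_k$ of points of $\mathcal S$, in which repeated points count as separate entries. Call $U_l$ *good* if it has an entry within $(2l-1)\eta$ of $\psi$. Every step uses fresh observations.

**Step 1: the first list.** Put $\bar a=\sum_ja_j$ and $\bar b=\sum_ib_i$. By (S1), $\bar a_y=0$ implies $\bar b_y=0$. So $\lambda\bar b\le\bar a$ for some $\lambda\in(0,1]$.

Imagine an oracle that sees the hidden class $y$ of an observation from $A$. It gives the observation the new tag $i$ with probability $\lambda b_{iy}/\bar a_y$, and otherwise discards it. The result is an observation from $\lambda B$. By (F1), out of $N_1=\lceil48r/\lambda\rceil$ observations it retains at least $r$ with probability at least $11/12$.

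Enumerate all ways of retagging or discarding the $N_1$ observations that retain at least $r$ of them. For each, list the value of $T$ on the first $r$ retained observations. With probability at least $3/4-1/12=2/3$, the oracle's choice appears in the list and gives a value within $\eta$ of $\psi$.

Let $U_1$ be the concatenation of four independent such lists. It is good with probability at least $1-1/81$, and $\log|U_1|\le H$ for a deterministic $H\le cr$.

**Step 2: from $U_l$ to $U_{l+1}$.** Put

$$
t=\max\{2,\lceil H^{1/k}\rceil\},\qquad \ell=\lceil8\log(100kt)\rceil,\qquad\omega=128\,|U_l|^{1/t},\qquad V_0=U_l .
$$

For $s=0,\dots,t-1$, while $V_s$ is nonempty, do the following.

1. Add $\lceil\omega\log(100k)\rceil$ independent uniform entries of $V_s$ to $U_{l+1}$.
2. For an input $z$ of $T$, let $G(z)=\{u\in V_s:d(u,T(z))\le2l\eta\}$ if this set has at most $|V_s|/\omega$ entries, and let $G(z)=\emptyset$ otherwise. Let $V_{s+1}$ be the set $\hat G$ given by Lemma 4 with parameter $\ell$.

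Lemma 4 gives $|V_{s+1}|\le64|V_s|/\omega$. Since $(64/\omega)^t|U_l|=2^{-t}<1$, the process reaches the empty set within $t$ rounds.

Suppose $U_l$ is good, and let $u^*$ be its first entry within $(2l-1)\eta$ of $\psi$. Call $V_s$ *dense* if more than $|V_s|/\omega$ of its entries lie within $(2l+1)\eta$ of $\psi$.

Suppose that $V_s$ contains $u^*$ and is not dense. On the event $d(T,\psi)\le\eta$, the ball of radius $2l\eta$ around $T$ contains $u^*$ and lies inside the ball of radius $(2l+1)\eta$ around $\psi$. It therefore holds at most $|V_s|/\omega$ entries, and $u^*\in G(Z)$. This event has probability at least $3/4$. By Lemma 4, $u^*$ survives the round with conditional probability at least $1-e^{-\ell/8}$.

The entry $u^*$ cannot survive all rounds. So, with probability at least $1-te^{-\ell/8}\ge1-1/(100k)$, some $V_s$ is dense. In the first dense round, the random entries all miss the ball of radius $(2l+1)\eta$ around $\psi$ with probability at most $1/(100k)$. Hence $U_{l+1}$ is good with conditional probability at least $1-2/(100k)$.

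Whether or not the lists are good,

$$
\log|U_{l+1}|\le\frac{\log|U_l|}{t}+\xi,\qquad\xi=\log\big(256\,t\log(100k)\big).
$$

Since $t\ge2$ and $t^k\ge H$, it follows that $\log|U_k|\le t+2\xi$.

**Step 3: the final choice.** Apply Lemma 4 to $G(z)=\{u\in U_k:d(u,T(z))\le2k\eta\}$, with parameter $\lceil8\log(100|U_k|)\rceil$. Output the first entry of $\hat G$, or an arbitrary point if $\hat G$ is empty.

An entry within $(2k-1)\eta$ of $\psi$ lies in $G(Z)$ with probability at least $3/4$. An entry farther than $(2k+1)\eta$ lies in it with probability at most $1/4$. By a union bound, with probability at least $0.99$ the set $\hat G$ contains all entries of the first kind and none of the second.

The total failure probability is at most $1/81+0.02+0.01<0.05$. The number of observations is at most $c\,r^\gamma kt\log(kt)$. Since $t\le cr^{1/k}$, this gives the stated bound. ∎

### A.4 Proof of Theorem 4

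**Part (i), Step 1: estimating the shift.** Put $\sigma=(\pi'-\pi)/(1-\pi)$, so that $P'-P=\sigma(P_+-P)$ and $|\sigma|\ge\Delta$. From $m_0$ observations of each sample compute

$$
\hat\sigma=\frac{\langle\Phi(\hat P')-\Phi(\hat P),\ \Phi(\hat P_+)-\Phi(\hat P)\rangle_K}{\|\Phi(\hat P_+)-\Phi(\hat P)\|_K^2}.
$$

This statistic does not involve $\pi$. If it is undefined or zero, output $0$.

The TCPU estimator is $\hat\pi'=\pi+(1-\pi)\hat\sigma$. We use Theorem 1(ii) of Mielniczuk et al. (2025) with $\alpha=1/2$. Put $D_0=(1-\pi)\|\Phi(P_+)-\Phi(P_-)\|_K$. The theorem states that if $\delta\le\exp(-(\sqrt2+1)^2/2)$ and $m_0\ge64M\log(1/\delta)/D_0^2$, then with probability at least $1-3\delta$,

$$
|\hat\pi'-\pi'|\le\frac8{D_0}\sqrt{\frac{M\log(1/\delta)}{m_0}} .
$$

Both conditions hold, and the right-hand side is at most $\epsilon\Delta/8$. On this event $|\hat\sigma/\sigma-1|\le\epsilon/8$. Condition on a value of $\hat\sigma$ with this property.

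**Step 2: the design to be replaced.** Put $\beta=(1-\epsilon/2)/\hat\sigma$ and define $s$ by $1-s=\beta\sigma$. Then

$$
3\epsilon/8\le s\le\epsilon\le\tfrac12,\qquad|\beta|\le1/\Delta .
$$

Let $\alpha_1=1$. Let $\alpha_2=0$ if $Q=P$, and $\alpha_2=-\pi/(1-\pi)$ if $Q=P_-$. Define $\tilde P_i=P+\alpha_i\beta(P'-P)$. Then

$$
\tilde P_1=(1-s)P_++sP,\qquad\tilde P_2=(1-s)Q+sP .
$$

These are exactly the contaminated inputs in the definition of $R_\epsilon$.

Let $A$ draw from $P$ or $P'$ with probability $1/2$ each. Let $B$ draw from $\tilde P_1$ or $\tilde P_2$ with probability $\rho=\epsilon\Delta^2/(60\Lambda^3)$ each. These designs are unknown, but the linear map

$$
\Gamma(g)=2\rho\Big(\sum_i(1-\alpha_i\beta)g_i,\ \ \sum_i\alpha_i\beta g_i\Big)
$$

is known.

**Step 3: checking (3).** Let $\phi,\phi',\tilde\phi_i$ be the densities of $P,P',\tilde P_i$ with respect to $\mu$. The equality in (3) is the identity $\tilde\phi_i=(1-\alpha_i\beta)\phi+\alpha_i\beta\phi'$.

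For the inequality, note that $|\alpha_i|\le\Lambda$ and $\phi\le\tilde\phi_i/s$. We also have $|\alpha_i|\phi'\le\Lambda^2\tilde\phi_i/s$. For $i=1$ this follows from $\phi'\le p_++\Lambda\phi$ and $1-s\ge s$. For $i=2$ it follows from $|\alpha_2|\phi'\le\Lambda(\pi p_++p_-)\le\Lambda^2\phi$. Therefore

$$
\begin{aligned}
\tfrac12\phi\,\Gamma(g)_1^2+\tfrac12\phi'\,\Gamma(g)_2^2
&\le4\rho^2\sum_i\big[(1-\alpha_i\beta)^2\phi+\alpha_i^2\beta^2\phi'\big]g_i^2\\
&\le\frac{20\rho^2\Lambda^3}{s\Delta^2}\sum_i\tilde\phi_ig_i^2\ \le\ \rho\sum_i\tilde\phi_ig_i^2 .
\end{aligned}
$$

**Step 4: the estimator.** Given $n_0$ observations from $B$, let $\tilde T$ apply $T$ to the first $r$ observations of each tag, and let it be $0$ if there are too few. Since $n_0\rho\ge2r+8\log(1/\delta)$, (F1) bounds the probability of a shortage by $2\delta$. So $\tilde T$ has risk at most $R_\epsilon(T,\psi)+8\delta$.

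The unused unlabeled data supply $n_0$ observations from $A$. Let $\hat\psi$ be the projection of the counterpart $\tilde T^*$ onto the unit ball. It depends only on $T$ and $\Gamma$. By Lemma 2, its conditional risk is at most $R_\epsilon(T,\psi)+8\delta$. The event excluded in Step 1 adds at most $12\delta$.

**Part (ii).** On $\{0,1,2\}$ put

$$
P_+=(1-2\epsilon,\ \epsilon+u,\ \epsilon-u),\qquad P_-=(\tfrac13,\ \tfrac13-u,\ \tfrac13+u),\qquad u=\pm10\sqrt{\epsilon/r}.
$$

Then $|u|\le\epsilon/2$. The source law $P$ does not depend on $u$ and gives equal mass to the points 1 and 2.

Let $T$ decide by the sign of the difference between the counts of 1 and 2 in its positive sample. Under contamination $s\le\epsilon$, this difference has mean $2ur(1-s)$ and variance at most $3\epsilon r$. By Chebyshev's inequality, $T$ errs with probability at most $3/(400(1-s)^2)\le0.01$.

We now bound the $\chi^2$-divergence between the two hypotheses for each kind of observation.

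- For a source observation it is zero.
- For a positive observation it is at most $16u^2/\epsilon=1600/r$.
- For a target observation, the masses of 1 and 2 are at least $1/15$ and each changes by $4\Delta|u|$. So the divergence is at most $480\Delta^2u^2=48000\,\epsilon\Delta^2/r$.

The claim follows from (F2). ∎

### A.5 Lemmas 3 and 4 and their proofs

**Lemma 3.** *Let $A,B$ be full designs satisfying (S1).*

*(a) If (S2) holds, or $C$ avoids the boundary of $\Sigma$, then $\gamma=1$.*

*(b) Let $Z$ denote $r$ observations from $B$, and let $\delta\in(0,1)$. There are a design $B'$ with $I_A\succeq I_{B'}$ on $C^\circ$, a number $N\le c(r/\delta)^\gamma$, and a function $\tilde Z$ of $N$ observations from $B'$, such that for every $\mathbf P$ the laws of $Z$ and $\tilde Z$ are within $\delta$ in total variation.*

*Proof.* If $b=\sum_jc_ja_j$, the Cauchy–Schwarz inequality gives

$$
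\frac{\langle b,h\rangle^2}{\langle b,p\rangle}\le\frac{\sum_jc_j^2\langle a_j,p\rangle}{\langle b,p\rangle}\ h^\top I_A(p)h.\tag{6}
$$

Under (S2) we may use only rows $a_j$ supported in the support of $b$. Each of these is at most a constant multiple of $b$, so the ratio on the right is bounded. It is also bounded when $C$ avoids the boundary, because $\langle b,p\rangle$ is then bounded below. Summing (6) over the rows of $B$ proves (a).

For (b), if $\gamma=1$, take $B'=\rho B$ with a sufficiently small constant $\rho\in(0,1]$, and note that $I_{\rho B}=\rho I_B$.

If $\gamma=2$, put $\epsilon=\delta/(2r)$ and $\bar a=\sum_ja_j$. Let $B^\epsilon$ be the full design with rows

$$
b_i^\epsilon=(1-\epsilon)b_i+\epsilon|b_i|\,\bar a .
$$

These rows are combinations of the $a_j$ with coefficients bounded uniformly in $\epsilon$. Moreover, $\langle b_i^\epsilon,p\rangle\ge\epsilon|b_i|\sum_j\langle a_j,p\rangle$. By (6), $I_A\succeq\rho I_{B^\epsilon}$ for some $\rho\in[\epsilon/c,1]$. Take $B'=\rho B^\epsilon$. Samples of size $r$ from $B$ and from $B^\epsilon$ are within $r\epsilon=\delta/2$ in total variation.

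In both cases take $N=\lceil8r/(\rho\delta)\rceil$. Let $\tilde Z$ consist of the first $r$ nonblank observations, or of a fixed input if there are too few. By (F1), a shortage has probability at most $\delta/2$. ∎

**Lemma 4.** *In the setting of Lemma 3, let $V$ be a finite set and $\nu>0$. Let $z\mapsto G(z)\subseteq V$ be measurable, with $|G(z)|\le\nu$ for every input $z$. For each integer $\ell\ge1$ one can compute, from at most $c\ell r^\gamma$ observations from $A$, a set $\hat G\subseteq V$ with $|\hat G|\le64\nu$ such that, for every $\mathbf P\in\mathcal P(C)$ and $u\in V$:*

- *if $\Pr(u\in G(Z))\ge3/4$, then $\Pr(u\notin\hat G)\le e^{-\ell/8}$;*
- *if $\Pr(u\in G(Z))\le1/4$, then $\Pr(u\in\hat G)\le e^{-\ell/8}$.*

*Proof.* Apply Lemma 3 with $\delta=1/12$. Let $g_u^*$ be the counterpart of $\mathbf 1\{u\in G(\tilde Z)\}$. By Lemma 2, its mean is within $1/12$ of $\Pr(u\in G(Z))$, its variance is at most $1/4$, and

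$$
\sum_{u\in V}\mathbb E(g_u^*)^2\le\mathbb E|G(\tilde Z)|\le\nu .
$$

Let $\bar g$ be the average of 72 independent copies of the vector $g^*$, and put $G_1=\{u:\bar g_u>1/2\}$. In either case of the lemma, the mean of $\bar g_u$ is on the correct side of $1/2$ by at least $1/6$. By Chebyshev's inequality, $u$ is misclassified with probability at most $36/288=1/8$.

By Jensen's inequality, $\mathbb E|G_1|\le4\sum_u\mathbb E\bar g_u^2\le4\nu$. So $|G_1|>32\nu$ with probability at most $1/8$. When this happens, replace $G_1$ by the empty set. Now $|G_1|\le32\nu$ always, and each $u$ of either kind is misclassified with probability at most $1/4$.

Repeat the construction $\ell$ times independently, and let $\hat G$ contain the elements chosen more than $\ell/2$ times. Counting gives $|\hat G|\le64\nu$, and Hoeffding's inequality gives the two probability bounds. ∎
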